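# Approximating the Value of Energy Objectives under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal probability of never running out of energy when the controller does not see the whole configuration. For finite partially observable Markov decision processes (POMDPs) this value cannot be approximated, even if the energy level is fully visible and there is no other objective. It is undecidable whether the value is $0$ or at least $1-\varepsilon$.

An arbitrarily small supply of extra energy removes the obstacle. Suppose that there is one counter and that the observations give an unbiased estimate of the rewards. For any $m$ and $\varepsilon$ we compute a finite-memory strategy that, given one extra unit of energy every $m$ steps, attains the original value up to $\varepsilon$. No such algorithm exists for one unobserved counter, or for two visible counters.

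Finally, if the control states are visible and the rewards are hidden from both players, then the value is approximable without extra energy, even for energy-parity objectives in simple stochastic games.

## 1 Introduction

**Background.** The *energy objective* [5] models a system with a battery. Transitions add or remove energy, and the level must stay positive forever. The level is unbounded, so a finite model has infinitely many configurations.

Nevertheless, the optimal probability of survival can be approximated to any precision in Markov decision processes (MDPs) and simple stochastic games (SSGs) [3]. Dantam and Mayr [10] extended this to *energy-parity* objectives and showed that finite memory suffices for $\varepsilon$-optimal play. Both algorithms compute a level $N$ above which further energy is almost worthless, and then solve a finite game.

**Partial observation.** These results assume that the players know the control state and the exact energy level. We ask how much of this knowledge is needed.

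If the control state is hidden, parity has to be given up, because reachability values of POMDPs are inapproximable [14]. This does not settle the energy objective, which is a safety condition. Finite horizons approximate its value from above, and two neighboring problems are solvable.

- The safety value of a finite POMDP is approximable. Matching lower bounds come from the theorem of Chatterjee, Saona and Ziliotto [8] that finite-memory strategies are $\varepsilon$-optimal for long-run averages.
- It is decidable whether the energy can be kept positive with certainty from a given initial credit, even if states and rewards are both hidden [11].

**Previous work.** The second problem is Ackermann-complete [15], and its variant with unknown initial credit is undecidable [11]. Energy constraints in POMDPs with a battery of bounded capacity were studied in [4]. Recent approximation algorithms for long-run averages under partial observation restrict the hidden dynamics, by a revealing condition [2] or a Doeblin condition [7]. We know of no earlier result on approximating the survival probability with unbounded energy and partial observation.

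Our proofs use several existing ideas. Checking counter machines by sums along the runs of an automaton is standard [1, 11]. Whether a nonnegative weighted automaton is bounded away from zero is the zero isolation problem of [9], of which we need a quantitative version. The Lyapunov function in Section 5 follows Lamperti's analysis of near-critical random walks [13]. Invariant measures on beliefs were used for long-run averages in [17, 8].

**Our contributions.**

1. With hidden control states, the energy value is inapproximable even if the energy level is visible. Moreover, the value can be close to $1$ while every finite-memory deterministic strategy loses almost surely.
2. This failure disappears with any positive rate of extra energy, provided that there is one counter and its rewards can be estimated without bias. We make no mixing or revealing assumption on the hidden states.
3. Neither of the two provisos can be dropped.
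4. With visible control states, the approximability result of [10], including parity, survives hiding the rewards from both players.

The positive results establish computability. We prove no complexity bounds for them.

## 2 Preliminaries

**POMDPs.** A POMDP has finite sets $S$, $A$, $O$ of states, actions and observations, and a rational initial distribution on $S$. For each $s\in S$ and $a\in A$ it has a rational, finitely supported distribution $P(s,a)$ on $\mathbb Z\times O\times S$.

In step $t\ge1$ the controller picks $a_t$. The reward, observation and next state $(r_t,o_t,s_t)$ are then drawn from $P(s_{t-1},a_t)$. The POMDP has *visible rewards* if the reward is a function of the observation. It is *blind* if $|O|=1$.

**Strategies.** A strategy maps the past actions and observations to a distribution on $A$. Every strategy is a mixture of deterministic ones. A *finite-memory deterministic* (FD) strategy is one implemented by a finite transducer.

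**Objectives.** With initial credit $n\ge1$, the energy level is $X_t=n+r_1+\dots+r_t$. For $m\ge 1$ let
$$\mathsf{EN}(n)=\{\forall t:\ X_t>0\},\qquad \mathsf{EN}_m(n)=\{\forall t:\ X_t+\lfloor t/m\rfloor>0\}.$$
We call the extra unit every $m$ steps a *trickle*. With two counters, rewards lie in $\mathbb Z^2$ and the inequalities must hold in both coordinates. The objective $\mathsf{MP}(\ge0)$ requires $\liminf_t\frac1t\sum_{i\le t}r_i\ge0$. The value $\mathrm{val}(\mathsf O)$ is the supremum of $\mathcal P_\sigma(\mathsf O)$ over all strategies $\sigma$.

**Meters.** A *meter* for a POMDP consists of functions $\rho:A\times O\to\mathbb Q$ and $h:S\to\mathbb Q$ such that, for all $s$ and $a$,
$$\mathbb E_{(r,o,s')\sim P(s,a)}\big[r-\rho(a,o)+h(s')-h(s)\big]=0.\tag{1}$$
The existence of a meter is a system of linear equations. It has a solution in each of the following cases.

- The rewards are visible.
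- A gauge shows the energy level with an error $h(s)$ that depends on the hidden state, and the controller observes the changes of the reading.
- For each action, the observation distributions of the different states are linearly independent.

**Games with hidden rewards.** An SSG is a finite graph whose states belong to Maximizer, to Minimizer or to chance, with rational probabilities at chance states. States carry colors in $\mathbb N$. The objective $\mathsf{EPAR}$ requires that the least color seen infinitely often is even.

In an *SSG with hidden rewards*, each edge $e$ carries a rational distribution $\mu_e$ on $\{-R,\dots,R\}$. Each traversal draws an independent reward from it. Both players see only the sequence of states. A public noisy reading of a reward can be modelled by a chance state whose successors are the possible readings. If every $\mu_e$ is Dirac, we have the model of [10]. We abbreviate memoryless deterministic by MD.

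Let $\mathsf{Gain}=\mathsf{EPAR}\cap\{\liminf_t\sum_{i\le t}r_i>-\infty\}$.

**Remark 1** (Dantam and Mayr [10]). In an SSG with deterministic integer rewards, the following hold.

1. The value $L(s)$ of $\mathsf{Gain}$ is rational and computable. One can compute an MD Minimizer strategy $\pi^*$ that is optimal for $\mathsf{Gain}$ from every state.
2. Given $\varepsilon>0$, one can compute $N$ and FD Maximizer strategies $\sigma^*(s)$ that ensure $\mathsf{EN}(N)\cap\mathsf{EPAR}$ from $s$ with probability at least $L(s)-\varepsilon$.
3. The value of $\mathsf{EN}(n)\cap\mathsf{EPAR}$ is approximable to any precision. In particular, so is the probability of $\mathsf{EN}(n)$ in a finite Markov chain.

We often use the *strong law*: a martingale $M_t$ with bounded increments satisfies $M_t/t\to0$ almost surely.

## 3 The Main Results

Throughout, $\varepsilon\in(0,1)$ is rational.

**Theorem 2.** *From a two-counter machine $\mathcal C$ and $\varepsilon$ one can compute a POMDP with visible rewards in $\{-1,+1\}$ and a credit $n$ such that:*

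1. *if $\mathcal C$ halts, then $\mathrm{val}(\mathsf{EN}(n'))=0$ for every $n'$;*
2. *otherwise $\mathrm{val}(\mathsf{EN}(n))\ge1-\varepsilon$, by a strategy that ignores all observations.*

*Hence no algorithm approximates the energy value of POMDPs with visible rewards within any fixed error below $1/2$.*

**Theorem 3.** *Given a one-counter POMDP that has a meter, and given $n$, $m$ and $\varepsilon$, one can compute a rational $v'$ and an FD strategy $\sigma$ with*
$$\mathrm{val}(\mathsf{EN}(n))-\varepsilon\ \le\ v'\ \le\ \mathcal P_\sigma(\mathsf{EN}_m(n)).$$

**Theorem 4.** *Fix $\varepsilon<1/2$. It is undecidable to distinguish $\mathrm{val}(\mathsf{EN}(n))\ge1-\varepsilon$ from $\mathrm{val}(\mathsf{EN}_1(n))\le\varepsilon$, both for blind POMDPs with one counter and for POMDPs with two counters and visible rewards. Thus Theorem 3 extends to neither class.*

**Theorem 5.** *In an SSG whose rewards are hidden from both players, $\mathsf{EN}(n)\cap\mathsf{EPAR}$ has a value from every state. Given $\varepsilon$, one can compute a rational within $\varepsilon$ of this value, and $\varepsilon$-optimal FD strategies for both players.*

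The proofs proceed as follows.

1. We build a repeatable *trial*. The controller spells a word $w$, and the trial succeeds with a probability $b$ that depends only on $|w|$. It fails fatally with probability $b^2f(w)$. The factor $f(w)$ can be made arbitrarily small exactly if $\mathcal C$ runs forever. See Section 4.
2. The energy performs a fair random walk, biased only by successes. At level $x$ the controller needs a drift of about $1/x$, and about $x^2$ trials to double its energy. Up to logarithmic factors, each doubling therefore costs a risk of $f(w)$. This gives Theorem 2, and a variant gives Theorem 4. See Section 5.
3. With a meter, the beliefs along almost every surviving play come close to a set of states from which $\mathsf{MP}(\ge0)$ can be ensured almost surely. From such a set, finite memory and a trickle suffice. See Section 6.
4. If only the rewards are hidden, a bounded number of noisy steps spreads the belief so widely that low energy levels become negligible. This leaves a finite game. See Section 7.

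## 4 Encoding Counter Machines in Trials

A two-counter machine has a finite control graph. Each transition is labelled $\mathrm{inc}(c)$, $\mathrm{dec}(c)$ or $\mathrm{zero}(c)$ for a counter $c$. A decrement is enabled if $c>0$, and a zero test if $c=0$. The counters start at $0$, and at most one transition is enabled in each configuration. The machine *halts* if its run is finite, which is undecidable.

A *weighted automaton* over an alphabet $\Sigma$ has a finite state set $Q$, vectors $u,z\in\{0,1\}^Q$, and a nonnegative rational matrix $M(a)$ for each $a\in\Sigma$. It computes $f(a_1\cdots a_\ell)=u^{\top}M(a_1)\cdots M(a_\ell)z$.

For $\ell\ge7$ put $\varphi(\ell)=3T2^{-T}$, where $T=\lfloor(\ell/7)^{1/4}\rfloor$. The series $\sum_\ell\ell^3\varphi(\ell)$ converges, with computable bounds on its tails.

**Lemma 6.** *From $\mathcal C$ one can compute a weighted automaton $f$ such that:*

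1. *if $\mathcal C$ halts, then $\inf_wf(w)>0$;*
2. *otherwise, for every $\ell\ge7$, some word $w$ of length $\ell$ has $f(w)\le\varphi(\ell)$.*

*Proof.* The alphabet consists of the transitions of $\mathcal C$, two letters $\mathtt p,\mathtt q$, and a padding letter whose matrix is the identity. A word is *well-formed* if, after deleting the padding, it has the form
$$\tau_1\,\mathtt p^{p_1}\mathtt q^{q_1}\ \cdots\ \tau_T\,\mathtt p^{p_T}\mathtt q^{q_T},$$
where $T\ge1$ and $\tau_1\cdots\tau_T$ is a path in the control graph from the initial state.

For a position $j$, let $I_j$ and $D_j$ be the sets of positions $i\le j$ that increment and decrement the counter of $\tau_j$. Define
$$k_j=|I_j|-|D_j|,\qquad U_j=\sum_{i\in I_j}p_i-\sum_{i\in D_j}q_i,\qquad V_j=\sum_{i\in I_j}q_i-\sum_{i\in D_j}p_i.$$
On well-formed words the automaton computes
$$f(w)=2^{-T}+2^{q_1-p_1}+\sum_{j<T}\big(2^{p_j-p_{j+1}}+2^{q_{j+1}-q_j}\big)+\sum_{\tau_j\text{ zero test}}2^{U_j-q_1}+\sum_{\tau_j\text{ decrement}}2^{-V_j-q_1}.$$
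There is one accepting run for each summand. It guesses the kind of summand, the counter and the position $j$, and multiplies its weight by $\frac14$, $\frac12$, $1$ or $2$ at each letter. A further deterministic component adds $1$ on all words that are not well-formed.

Towards item 1, suppose $f(w)<1$. Then $w$ is well-formed and every exponent is negative. Hence $q_i\le q_1\le p_i$ for all $i$, and so $V_j\le k_jq_1\le U_j$.

At a decrement we get $k_jq_1\ge V_j>-q_1$, so $k_j\ge0$. Thus no counter becomes negative. At a zero test we get $k_jq_1\le U_j<q_1$, so $k_j=0$. Therefore $\tau_1\cdots\tau_T$ is a prefix of the run of $\mathcal C$. If this run has length $H$, then $f(w)\ge2^{-H}$ for all $w$.

Towards item 2, take the first $T$ transitions of the run, with $p_j=3T^3+jT$ and $q_j=3T^3-jT$. Then $U_j\le T^3$ at zero tests and $V_j\ge-T^3$ at decrements. So each of the at most $3T$ exponents is at most $-T$. The word has length $T(1+6T^3)\le7T^4\le\ell$, and we pad it to length $\ell$. ∎

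**Trials.** Fix $e\in\{1,2\}$. Let $\theta\le1/4$ be the reciprocal of an integer, so small that $\theta\sum_qu(q)\le1/4$ and all matrices $\theta M(a)$ are substochastic.

The actions are $\Sigma\cup\{\#\}$, and the hidden states are $Q\cup\{\mathit{bonus},\mathit{idle},\mathit{trap}\}$. The state $\mathit{trap}$ is absorbing. Below, all unassigned probability goes to $\mathit{idle}$.

- A trial starts in $\mathit{bonus}$ with probability $\theta$, and in $q\in Q$ with probability $\theta^eu(q)$.
- On $a\in\Sigma$, the state $\mathit{bonus}$ is kept with probability $\theta$, and $q$ moves to $q'$ with probability $\theta^eM(a)_{q,q'}$.
- The action $\#$ ends the trial. The trial *succeeds* if the state is $\mathit{bonus}$. It *fails* if the state is some $q$ with $z(q)=1$, and then the play moves to $\mathit{trap}$. Otherwise it is *void*. Unless it fails, a new trial starts.

A trial with word $w$ succeeds and fails with the respective probabilities
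$$b=\theta^{|w|+1}\le\tfrac14\qquad\text{and}\qquad d=b^e f(w)\le\tfrac14.\tag{2}$$

In Section 5, the observations made before the end of a trial are independent of its hidden states. So (2) also holds conditionally on all earlier actions, observations and trial outcomes, even if $w$ is chosen adaptively.

## 5 Ruling Out Approximation

### 5.1 One visible counter

*Proof of Theorem 2.* Use trials with $e=2$. A successful $\#$ has reward $+1$. Steps into or inside $\mathit{trap}$ have reward $-1$. Every other step has reward $\pm1$, decided by an independent fair coin. The observation is the reward.

**The halting case.** Let $c=\inf_wf(w)>0$ and $\gamma=c/(1+c)\in(0,1)$. Fix any credit and any strategy. Let $Y_t=X_t^\gamma$ as long as the energy has stayed positive and no trial has failed, and let $Y_t=0$ afterwards. We show that $Y_t$ is a supermartingale for the filtration generated by the actions, rewards and trial outcomes.

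Let the current energy be $x\ge1$. The binomial coefficients $\binom{\gamma}{2j}$ are negative for all $j\ge1$. Hence
$$\frac{(x+1)^\gamma+(x-1)^\gamma}{2}\ \le\ x^\gamma\Big(1-\frac{\gamma(1-\gamma)}{2x^2}\Big).$$
This settles the actions in $\Sigma$.

For the action $\#$, we use $(x+1)^\gamma\le x^\gamma(1+\gamma/x)$, together with $1-b-d\ge\frac12$ and $d\ge cb^2$ from (2). The expected next value of $Y$, divided by $x^\gamma$, is at most
$$
\begin{aligned}
(1-b-d)\Big(1-\frac{\gamma(1-\gamma)}{2x^2}\Big)+b\Big(1+\frac\gamma x\Big)
&\le 1-cb^2+\frac{b\gamma}{x}-\frac{\gamma(1-\gamma)}{4x^2}\\
&\le 1+\frac{\gamma^2}{4cx^2}-\frac{\gamma(1-\gamma)}{4x^2}\ =\ 1.
\end{aligned}
$$
The second inequality maximizes over $b$, and the equality uses $\gamma/c=1-\gamma$.

As a nonnegative supermartingale, $Y_t$ almost surely has a finite limit. A surviving play never enters $\mathit{trap}$, so on it $Y_t=X_t^\gamma$ and $|X_{t+1}-X_t|=1$ for all $t$. Such a sequence has no finite limit. Hence survival has probability $0$.

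**The non-halting case.** Let $x_i=i^3\theta^{-i}$. For $i\ge8$, let $w_i$ be a word of length $i-1$ from Lemma 6(2). A trial with $w_i$ takes $i$ steps and succeeds with probability $\theta^i$.

The strategy runs through stages $i=i_0,i_0+1,\dots$, where stage $i$ consists of $n_i=2x_{i+1}\theta^{-i}$ trials with $w_i$. The credit is $n=x_{i_0}$.

We analyze the process in which failed trials are treated as void. It agrees with the real process until the first failure. The probability of a failure in stage $i$ is at most
$$n_i\,\theta^{2i}\varphi(i-1)=2(i+1)^3\theta^{-1}\varphi(i-1).\tag{3}$$

The $in_i$ rewards of stage $i$ are independent and lie in $\{-1,1\}$. Their means are nonnegative and add up to $2x_{i+1}$. By Kolmogorov's maximal inequality, the probability that some partial sum deviates from its mean by at least $x_i$ is at most
$$\frac{in_i}{x_i^2}\le\frac{16}{\theta i^2}.\tag{4}$$
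If there is no such deviation and the stage starts with energy at least $x_i$, then the energy stays positive and ends above $x_{i+1}$.

The bounds (3) and (4) are summable and depend on $\mathcal C$ only through $\theta$. So we can compute $i_0\ge8$ such that their sum over all $i\ge i_0$ is at most $\varepsilon$. ∎

**Corollary 7.** *For every $\varepsilon$ there are a POMDP with visible rewards and a credit $n$ such that $\mathrm{val}(\mathsf{EN}(n))\ge1-\varepsilon$, but $\mathcal P_\sigma(\mathsf{EN}(n))=0$ for every FD strategy $\sigma$.*

*Proof.* An FD strategy induces a finite Markov chain. By Remark 1(3), it is semi-decidable whether some FD strategy survives with positive probability. If the corollary failed, Theorem 2 would make non-halting semi-decidable. ∎

### 5.2 One hidden counter, or two visible counters

*Proof of Theorem 4.* Use trials with $e=1$, and add a *mode* to the hidden state. The mode is drawn independently at the start and after each success, and it is otherwise unchanged. Outside $\mathit{trap}$, the reward of a step is the current mode. In $\mathit{trap}$ it is $-2$ in every coordinate.

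- In the *blind version*, let $k=\lceil1/\varepsilon\rceil$. The mode is $3k-2$ with probability $1/k$, and $-2$ otherwise.
- In the *two-counter version*, let $k=2$. The mode is $(4,-2)$ or $(-2,4)$ with equal probability, and the observation is the reward.

In both versions each coordinate of the mode has mean $1$ and variance at most $9k$.

**The halting case.** Let $c=\inf_wf(w)>0$, and let $Z_t$ count the successes up to time $t$. Consider the process that equals $(1+c)^{Z_t}$ until a trial fails and $0$ afterwards. Each trial multiplies it by $1+cb-d\le1$ in expectation, so it is a nonnegative supermartingale. Hence almost every play enters $\mathit{trap}$ or has only finitely many successes.

In the second case the mode is eventually constant. A coordinate with constant reward $-2$ is exhausted in spite of the trickle. So in the two-counter version $\mathsf{EN}_1(n)$ has probability $0$.

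In the blind version, the actions and trial outcomes are independent of the sequence of modes drawn. The last mode is therefore positive with conditional probability $1/k$, and $\mathrm{val}(\mathsf{EN}_1(n))\le1/k\le\varepsilon$.

**The non-halting case.** Take $w_i$ and $x_i$ as before. Stage $i\ge i_0$ now has $n_i=i^2\theta^{-i}$ trials, and hence $x_i$ steps. The credit is $n=x_{i_0-1}$. Again we treat failed trials as void. Stage $i$ contains a failure with probability at most $i^2\varphi(i-1)$.

The successes cut stage $i$ into pieces, of lengths $\ell_1,\ell_2,\dots$ steps. Trials $j$ and $j'$ lie in the same piece with probability $(1-\theta^i)^{|j-j'|}$. Counting pairs of steps in the same piece gives
$$\mathbb E\Big[\sum_\nu\ell_\nu^2\Big]\le i^2\cdot n_i\cdot2\theta^{-i}=\frac{2x_i^2}{i^2}.$$

Fix a coordinate and condition on the success times. The modes of the pieces are independent. The accumulated reward minus the elapsed time is linear on each piece, so its extreme values occur at the ends of pieces. Apply Kolmogorov's inequality and average over the success times. The probability that this difference reaches absolute value $x_{i-1}$ during the stage is at most
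$$\frac{18k\,x_i^2}{i^2x_{i-1}^2}\le\frac{1152\,k}{\theta^2i^2}.$$
Otherwise, a stage that starts with energy at least $x_{i-1}$ keeps it positive and ends with at least $x_i$. The bounds are summable, so we can compute $i_0$ with $\mathrm{val}(\mathsf{EN}(n))\ge1-\varepsilon$. ∎

## 6 Computing Finite-Memory Strategies with a Trickle

Fix a POMDP with a meter $(\rho,h)$. Call a nonempty set $U\subseteq S$ *good* if a single strategy ensures $\mathsf{MP}(\ge0)$ almost surely from every state of $U$. The good sets serve only to prove termination, and the algorithm does not compute them.

Let the *belief* $\beta_t$ be the conditional distribution of $s_t$, given the actions and observations up to time $t$. Write $\Pr(o\mid\beta,a)$ for the probability of the next observation and $\beta^{a,o}$ for the updated belief. For a continuous function $\psi$ on the simplex of beliefs, define
$$\bar\rho(\beta,a)=\sum_o\Pr(o\mid\beta,a)\,\rho(a,o),\qquad K\psi(\beta,a)=\sum_o\Pr(o\mid\beta,a)\,\psi(\beta^{a,o}).$$
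Both are continuous in $\beta$. Indeed, the update is continuous wherever $\Pr(o\mid\beta,a)>0$, and a summand tends to $0$ when its probability does.

Under every strategy and initial distribution,
$$\frac1T\sum_{t=1}^T\big(r_t-\bar\rho(\beta_{t-1},a_t)\big)\longrightarrow0\quad\text{almost surely}.\tag{5}$$
This follows from two applications of the strong law. By (1), the terms $r_t-\rho(a_t,o_t)+h(s_t)-h(s_{t-1})$ are martingale differences for the full history. The terms $\rho(a_t,o_t)-\bar\rho(\beta_{t-1},a_t)$ are martingale differences for the observed history. This is our only use of the meter.

We also need the ergodic theorem for Markov chains [12, Chapter 2]. Let a chain on a compact metric space have an invariant probability $\nu$, and let $g$ be bounded and measurable. Then there is a function $g^*$ with $\int g^*d\nu=\int g\,d\nu$ such that, for $\nu$-almost every starting point $\beta$, the time averages of $g$ converge almost surely to $g^*(\beta)$.

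**Lemma 8.** *Under any strategy, almost every play in $\mathsf{EN}(n)$ has a good set $U$ with $\limsup_t\beta_t(U)=1$.*

*Proof.* By the strong law, almost surely
$$\frac1T\sum_{t=1}^T\big(\psi(\beta_t)-K\psi(\beta_{t-1},a_t)\big)\longrightarrow0\tag{6}$$
for all $\psi$ in a countable dense set of continuous functions, and hence for all continuous $\psi$. Fix a play in $\mathsf{EN}(n)$ that satisfies (5) and (6).

By compactness, the empirical distributions of the pairs $(\beta_{t-1},a_t)$ along this play have a weak limit point $\mu$. Let $\nu$ be its marginal on beliefs. We have the following.

- Every point in the support of $\nu$ is an accumulation point of $(\beta_t)$.
- By (6), $\int K\psi\,d\mu=\int\psi\,d\nu$ for every continuous $\psi$.
- By (5) and $X_t>0$, we have $\int\bar\rho\,d\mu\ge0$.

Write $\mu(d\beta,a)=\nu(d\beta)\,\pi(a\mid\beta)$. The second property says that $\nu$ is invariant for the chain of beliefs under the policy $\pi$. Apply the ergodic theorem to $g(\beta)=\sum_a\pi(a\mid\beta)\bar\rho(\beta,a)$. By the third property, $g^*\ge0$ on a set of positive $\nu$-measure. So there is a belief $\beta$ in the support of $\nu$ from which the averages of $g$ converge almost surely to a nonnegative number.

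Consider the strategy that tracks the belief starting from $\beta$ and plays $\pi$. By the strong law and (5), it ensures $\mathsf{MP}(\ge0)$ almost surely from the initial distribution $\beta$. It therefore does so from each state of $U=\mathrm{supp}(\beta)$, and $U$ is good. Since $\beta$ is an accumulation point of $(\beta_t)$, we get $\limsup_t\beta_t(U)=1$. ∎

**Lemma 9.** *For all $m$ and $\varepsilon$ there are a constant $C\ge0$ and FD strategies $\sigma_U$, one for each good set $U$, such that from every $s\in U$*
$$\mathcal P_{\sigma_U,s}\big(\forall t:\ r_1+\dots+r_t+t/m\ge-C\big)\ge1-\varepsilon.$$

*Proof.* For each good $U$, fix a strategy $\tau_U$ that witnesses this. We may take it deterministic, because almost every deterministic strategy in a witnessing mixture is itself a witness. By Fatou's lemma and finiteness, there is a $T$ such that
$$\mathbb E_{\tau_U,s}[r_1+\dots+r_T]\ge-\frac{T}{2m}\qquad\text{for all good $U$ and all $s\in U$}.$$

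Suppose that $\tau_U$ is played for $T$ steps from a state in $U$. Let $U'$ be the set of states that are then possible, given $U$ and the observations. The rest of $\tau_U$ wins almost surely from each state of $U'$, so $U'$ is good.

The strategy $\sigma_U$ plays $\tau_U$ for $T$ steps, then $\tau_{U'}$ for $T$ steps, and so on. It remembers only the current set and the history of the current block. After an impossible observation it plays a fixed action forever.

Given the full past, including the hidden state, each block has expected reward at least $-T/(2m)$. By the strong law, the lower limit of the average reward is almost surely at least $-1/(2m)$. Hence $\inf_t(r_1+\dots+r_t+t/m)$ is almost surely finite, and a large enough $C$ works. ∎

Let $v_T$ be the maximal probability of keeping the energy positive for $T$ steps from credit $n$. It is a computable rational, and it is nonincreasing in $T$.

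**Lemma 10.** *We have $\lim_Tv_T=\mathrm{val}(\mathsf{EN}(n))\le\sup_{\sigma\text{ FD}}\mathcal P_\sigma(\mathsf{EN}_m(n))$.*

*Proof.* Let $v=\lim_Tv_T$. Clearly $\mathrm{val}(\mathsf{EN}(n))\le v$. The deterministic strategies form a compact space. Those that survive $T$ steps with probability at least $v$ form a nonempty closed set, and these sets decrease with $T$. A strategy $\tau$ in their intersection satisfies $\mathsf{EN}(n)$ with probability $v$. This proves the equality.

Fix $\varepsilon$ and take $C$ from Lemma 9. Under $\tau$, let $J$ be the first time $t\ge mC$ at which $\beta_t(U)\ge1-\varepsilon$ for some good $U$. This is a stopping time for the observed history. By Lemma 8 it is finite on almost every surviving play. So for some $t_1$,
$$\mathcal P_\tau\big(J\le t_1\text{ and }X_t>0\text{ for all }t\le J\big)\ge v-\varepsilon.$$

Let $\sigma$ follow $\tau$ until time $\min(J,t_1)$. If $J\le t_1$, it then switches to $\sigma_U$ for such a set $U$. Otherwise it plays a fixed action. This is an FD strategy.

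Given the observed history up to the switch, the state lies in $U$ and the event of Lemma 9 occurs with probability at least $1-2\varepsilon$. In that case, for all $t\ge J$,
$$X_t+\lfloor t/m\rfloor\ >\ X_J-C-\frac{t-J}{m}+\frac tm-1\ \ge\ X_J-1.$$
The right side is nonnegative if the play has survived up to time $J$. Hence $\mathcal P_\sigma(\mathsf{EN}_m(n))\ge v-3\varepsilon$. ∎

*Proof of Theorem 3.* An FD strategy $\sigma$, together with a clock modulo $m$ for the trickle, induces a finite Markov chain. By Remark 1(3) we can compute rational lower bounds that converge to $\mathcal P_\sigma(\mathsf{EN}_m(n))$.

Enumerate all FD strategies $\sigma$, their lower bounds $v'$, and all horizons $T$. Stop as soon as $v'\ge v_T-\varepsilon$. This happens by Lemma 10. The output is correct because $v_T\ge\mathrm{val}(\mathsf{EN}(n))$. ∎

## 7 Unfolding Games with Hidden Rewards

Fix an SSG $\mathcal G$ with hidden rewards. Let $\bar r(e)$ be the mean of $\mu_e$, and call the edge $e$ *noisy* if $\mu_e$ is not Dirac.

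Each pair of MD strategies induces a Markov chain, and each bottom component of that chain has a mean payoff with respect to $\bar r$. Compute a rational $\kappa>0$ below all the positive numbers that arise in this way.

Let $\mathcal G^\kappa$ have the deterministic reward $\bar r(e)-\kappa$ on noisy edges and $\bar r(e)$ on all other edges. After clearing denominators, Remark 1 applies to $\mathcal G^\kappa$. It yields the $\mathsf{Gain}$ values $L(s)$ and the strategies $\pi^*$ and $\sigma^*(s)$. These strategies use only the sequence of states, so they can be played in $\mathcal G$.

**Lemma 11.** *In $\mathcal G$, from any state $s$, the following hold.*

1. *For every $n$, the strategy $\pi^*$ holds the probability of $\mathsf{EN}(n)\cap\mathsf{EPAR}$ to at most $L(s)$.*
2. *One can compute $N$ such that $\sigma^*(s)$ ensures this objective with probability at least $L(s)-\varepsilon$ whenever $n\ge N$.*

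*Proof.* Towards item 1, fix $\pi^*$ and any Maximizer strategy $\sigma$. Almost surely, the edges taken infinitely often form an end component $C$ of the MDP induced by $\pi^*$.

Let $g(C)$ be Maximizer's optimal mean payoff for $\bar r$ inside $C$. We use two standard facts [16]. First, $g(C)$ is attained by an MD strategy with a single bottom component in $C$. Second, there is a function $h$ with
$$h(s)+g(C)\ge\bar r(s,s')+h(s')$$
on the edges of $C$ that leave player states, and on average at chance states.

We distinguish three cases for the plays in $\mathsf{EN}(n)\cap\mathsf{EPAR}$.

*Case 1: $C$ has no noisy edge.* The accumulated rewards in $\mathcal G$ and $\mathcal G^\kappa$ eventually differ by a constant. So the play satisfies $\mathsf{Gain}$ in $\mathcal G^\kappa$.

*Case 2: $C$ has a noisy edge and $g(C)\le0$.* Start the process $X_t+h(s_t)$ at a fixed time at which the play is in $C$. Freeze it just before an edge outside $C$ is taken, or once the energy is exhausted. It is a supermartingale that is bounded below, so it converges almost surely. But each traversal of a noisy edge changes it by at least $1/2$, with a probability bounded away from $0$. A union over the starting times shows that this case has probability $0$.

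*Case 3: $g(C)>0$.* Then $g(C)>\kappa$, so the optimal MD strategy in $C$ has positive mean payoff in $\mathcal G^\kappa$. This remains true if it is mixed with a small probability of choosing uniformly among the available edges of $C$. The mixed strategy visits all of $C$ infinitely often, and the least color in $C$ is even. So it wins $\mathsf{Gain}$ in $\mathcal G^\kappa$ almost surely against $\pi^*$.

Let $\sigma'$ follow $\sigma$ until it first reaches an end component with $g(C)>0$ and even least color, and then switch to the strategy of Case 3. By the case distinction, the probability of $\mathsf{EN}(n)\cap\mathsf{EPAR}$ under $\sigma$ is at most that of $\mathsf{Gain}$ under $\sigma'$ in $\mathcal G^\kappa$. The latter is at most $L(s)$.

Towards item 2, the accumulated reward in $\mathcal G$ equals that in $\mathcal G^\kappa$ plus $W_t$, where $W_t$ sums $r-\bar r(e)+\kappa$ over the noisy steps. Given the sequence of states, these terms are independent, with mean $\kappa$ and range at most $2R$.

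By Hoeffding's lemma, $\exp(-2\kappa W_t/R^2)$ is a supermartingale. So $W_t$ ever drops below $-N_1$ with probability at most $\exp(-2\kappa N_1/R^2)$. Choose $N_1$ to make this at most $\varepsilon/2$. Let $N$ be the sum of $N_1$ and the bound from Remark 1(2) for error $\varepsilon/2$. ∎

*Proof of Theorem 5.* For a finite path of states, let $\beta(x)$ be the conditional probability that the energy has stayed positive and now equals $x$. Along an edge $e$, the function $\beta$ is convolved with $\mu_e$ and then restricted to $x\ge1$. Write $|\beta|$ for its total mass.

Neither player sees the rewards. So for all strategies,
$$\mathcal P(\mathsf{EN}(n)\cap\mathsf{EPAR})=\mathbb E\big[\lim_t|\beta_t|\cdot\mathbf 1_{\mathsf{EPAR}}\big].$$

Take $N$ from Lemma 11, and call $\beta$ *final* if $\sum_{x\le N}\beta(x)\le\varepsilon$. We claim that only finitely many functions $\beta$ can occur up to the first final one.

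After $K$ noisy steps, some noisy edge has been taken at least $K/|E|$ times, where $E$ is the set of edges. By the central limit theorem, for large $K$ the sum of its rewards lies in any given interval of length $N$ with probability at most $\varepsilon$. Adding the other, independent rewards preserves this bound. Thus $\beta$ is final after $K$ noisy steps.

Before that, the support of a non-final $\beta$ meets $[1,N]$ and has diameter at most $2RK$. Its values are multiples of $D^{-K}$, where $D$ is a common denominator of the distributions $\mu_e$. This proves the claim.

We can therefore construct a finite parity SSG $\mathcal G'$ by exploring the pairs $(s,\beta)$. They inherit their owner, color and probabilities from $s$.

- A move from $(s,\beta)$ to $(s',\beta')$ is diverted to a losing sink with probability $1-|\beta'|/|\beta|$.
- If $\beta$ is final, then $(s,\beta)$ moves to a winning sink with probability $L(s)$, and otherwise to the losing sink.

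Compute the value $v'$ of $\mathcal G'$ and optimal MD strategies for both players [6]. By construction, $v'$ is the value of the payoff that equals $|\beta|L(s)$ at the first final pair, and $\lim_t|\beta_t|\cdot\mathbf 1_{\mathsf{EPAR}}$ if there is none.

In $\mathcal G$, each player follows the optimal strategy from $\mathcal G'$ until a final pair $(s,\beta)$ is reached. Minimizer then switches to $\pi^*$. By Lemma 11(1), this holds the conditional winning probability to $|\beta|L(s)$. Maximizer switches to $\sigma^*(s)$. By Lemma 11(2) and finality, this ensures at least $|\beta|L(s)-2\varepsilon$.

Both strategies are FD, and they show that
$$v'-2\varepsilon\ \le\ \sup_\sigma\inf_\pi\mathcal P_{\sigma,\pi}(\mathsf{EN}(n)\cap\mathsf{EPAR})\ \le\ \inf_\pi\sup_\sigma\mathcal P_{\sigma,\pi}(\mathsf{EN}(n)\cap\mathsf{EPAR})\ \le\ v'.$$
Since $\varepsilon$ is arbitrary, the value exists. Running the construction with $\varepsilon/2$ gives the remaining claims. ∎

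## 8 Conclusion & Extensions

Approximating energy values requires no knowledge of the energy level, as long as the control state is visible and both players have the same information. Once the control state is hidden, the value is inapproximable even for a single player who sees the energy level exactly. For one counter with a meter, any positive rate of extra energy lets a computable finite-memory strategy match the original value up to $\varepsilon$.

Parity cannot be added to Theorem 3, since with zero rewards it would approximate the reachability values of POMDPs [14]. We leave three questions open.

- What is the complexity of the problem in Theorem 3? Our termination argument uses compactness and gives no explicit bound.
- Does Theorem 5 extend to a Minimizer who sees the rewards? Minimizer's moves would then carry information, so the finite unfolding no longer applies.
- Is there a single POMDP with rational probabilities whose energy value is an uncomputable real number? Theorem 2 only rules out a uniform algorithm.
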